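\documentclass[preprint,aps,pre]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\err}{\mathcal{E}}

\begin{document}

\title{Cavity evaluation of the Fisher matrix of a random two-layer network: is an output threshold a renormalization of the noise?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Del Prete and Treves found that the information lost across a random threshold-linear layer hardly depends on the structure of the stimulus, for tuning curves drawn independently of the weights. Here we ask whether the threshold can be absorbed into a renormalized noise for all codes at once, including codes tailored to the weights. We consider $N$ gaussian input units, fully connected by gaussian weights to $M$ noisy threshold-linear units, with $M/N$ fixed. Around a mean input which is independent of the weights and has a finite mean square per unit, we determine the whole $N\times N$ Fisher matrix, with an error at most $N^{-1/4+\epsilon}$ in operator norm. The derivation is rigorous. At zero mean input the matrix is that of a linear network with the same weights, a larger private output noise, and an additional noise \emph{common to all output units}. The common noise has an explicit variance, which we prove positive for every threshold, every nonzero output noise and every ratio $M/N$. Raising the level of the private noise is therefore never sufficient. When the mean square of the mean input is positive, the private noise varies across units and the correction has rank two, with one eigenvalue of each sign. Finally, at zero mean input and to leading order in the signal, we obtain the largest and smallest fractions of the mutual information that a code can transmit.
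\end{abstract}

\maketitle

\section{Introduction}

How much of the information in a neural population reaches the next stage depends on the code, and on how the code is oriented with respect to the synapses. For linear units with gaussian noise this dependence is elementary, since the Fisher matrix is a resolvent of the weights. A threshold removes this simplicity. The likelihood of an output pattern becomes a gaussian integral over an orthant, with one dimension for each silent unit.

In a study of continuous+discrete stimuli, Del Prete and Treves showed that at large noise a threshold in a population of independent units amounts to a renormalization of the noise \cite{DT1}. They then asked what a threshold does in the output layer of a random network \cite{DT2}. Their replica calculation indicates a loss which is set by the threshold and the noise levels, and is almost the same for all stimulus sets. The tuning curves in that calculation are independent of the weights, so that the signal points in a random direction. What happens in the other directions, which a code may acquire by adapting to the synapses it drives? Is there a single linear network which transmits every weak signal as well as the thresholded one? If so, is it just the original network with more output noise?

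We answer these questions for large, fully connected networks with gaussian weights, gaussian input units and nonzero output noise. Around zero mean input an equivalent linear network exists, but it is not the expected one. It reads
\begin{equation}
\xi_a^{\rm lin}=\sum_jJ_{aj}\eta_j+\sqrt w\,\zeta_a+\sqrt{\beta/N}\,\zeta_0 ,
\label{linear}
\end{equation}
where the $\zeta$'s are independent standard gaussians, and $w$ and $\beta>0$ are explicit constants (Theorem \ref{th2}). The last term is shared by all output units, although no such source is present in the model. It is invisible to a code chosen independently of the weights, yet it removes a finite fraction of the information from some adapted codes. Theorem \ref{th1} gives the corresponding formula around a nonzero mean input, chosen independently of the weights.

We use the cavity method \cite{MPV,Tal}. The common noise changes each row of the relevant matrices by only $O(N^{-1/2})$, so the cavity expansion must be controlled beyond that order. The equivalence we prove concerns the Fisher matrix, and hence the leading, large noise term of the mutual information. It does not concern the approach to saturation.

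\section{The model}

We take the model of \cite{DT2} with full connectivity, and measure rates in units of the input noise. A stimulus with continuous part $\vartheta$ and discrete part $s$ elicits the rates
\begin{equation}
\eta=\tilde\eta(\vartheta,s)+x,\qquad
\xi_a=[\xi^0+J_a\cdot\eta+\delta\,\zeta_a]^+,\qquad a=1,\dots,M .
\end{equation}
Here $x\in\mathbb R^N$ and $\zeta\in\mathbb R^M$ are independent standard gaussian vectors, redrawn on each trial. The quenched matrix $J$ has rows $J_a$, and independent centered gaussian entries of variance $1/N$. The numbers $\xi^0\in\mathbb R$, $\delta>0$, $r>0$ are fixed, $M=\lfloor rN\rfloor$ and $N\to\infty$.

We study the Fisher matrix of the output with respect to the mean input,
\begin{equation}
F=E\left[\nabla_{\tilde\eta}\ln p(\xi|\tilde\eta)\,\nabla_{\tilde\eta}\ln p(\xi|\tilde\eta)^T\right]_{\tilde\eta=\mu},
\end{equation}
where $E$ is the average across trials \emph{at fixed weights}. The operating point $\mu$ is nonrandom, and $|\mu|^2/N\to\Lambda\in[0,\infty)$. Random operating points independent of $J$ are covered by conditioning. We put $b_a=\xi^0+J_a\cdot\mu$.

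Let $\phi$ and $\Phi$ be the standard gaussian density and distribution function. A unit which receives a current $h$ has likelihood $P(\xi|h)=\delta^{-1}\phi((\xi-h)/\delta)$ for $\xi>0$, and $P(0|h)=\Phi(-h/\delta)$. Integrals over $\xi$ include the atom at zero. We shall use
\begin{equation}
\lambda(u)=\frac{\phi(u)}{\Phi(-u)},\qquad t=\lambda-u,\qquad \kappa=1-\lambda' .
\end{equation}
Differentiation gives $\lambda'=\lambda t$, $t'=-\kappa$ and $\lambda''=\lambda(t^2-\kappa)$. It is classical that $0<\lambda'<1$ and $\lambda''>0$ \cite{Samp}, and that $\kappa\sim u^{-2}$ as $u\to\infty$. Thus $t$ and $\kappa$ are positive and decreasing, and $\kappa<\min(1,t^2)$.

The results are expressed through a model with a single unit. For $V\in[0,1]$, let $\ell$ and $\omega$ be independent centered gaussians of variances $V$ and $1-V$, and draw $\xi$ from $P(\cdot|b+\omega+\ell)$. An overline denotes the average in this model. Let $Z(\xi|h,V)$ be $P(\xi|h)$ with $\delta^2$ replaced by $p=V+\delta^2$, and let $g_n=\partial_b^n\ln Z(\xi|b+\omega,V)$. With $u=(b+\omega)/\sqrt p$, define
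\begin{equation}
\begin{aligned}
\alpha&=-\overline{g_2}=p^{-1}\,\overline{\Phi+\phi t}, &
\chi&=\overline{g_2^2}=p^{-2}\,\overline{\Phi+\phi t(1-\kappa)},\\
\gamma&=\overline{g_3}=-p^{-3/2}\,\overline{\phi\,(t^2-\kappa)},\quad &
\nu&=\overline{g_4}=-p^{-2}\,\overline{\phi\,(t^3-3t\kappa+\lambda'')} .
\end{aligned}
\label{scalars}
\end{equation}
These are smooth functions of $(b,V)$, and a prime on them means $\partial_b$. One has $\alpha=\overline{g_1^2}$, $\alpha'=p^{-3/2}\,\overline{\phi t^2}$ and $0<-g_2\le1/p$. In particular $1-V\alpha\ge\delta^2/(1+\delta^2)$.

\section{Analytical estimation of the Fisher matrix}

We first fix some conventions. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\|\cdot\|_n$ is the $L^n$ norm across trials. The letter $c$ denotes constants independent of $N$. We write $X\lesssim Y$ if $X\le c_\epsilon N^\epsilon Y$ for every $\epsilon>0$. For functions of $J$ this is meant with probability tending to one, simultaneously for all unit indices. For matrices, $X\simeq Y$ means $\|X-Y\|\lesssim N^{-1/4}$.

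A network is \emph{good} if $\|J\|\le2+\sqrt r$ and $\max_a|b_a|\le\ln N$. This has probability tending to one, and it is inherited when output units are removed. When averaging over a row of $J$ we condition on the remaining rows, and assume only that they form a good network.

We use gaussian hypercontractivity in the following form \cite{Jan}. For a polynomial of bounded degree in gaussian variables, possibly vector valued, all $L^n$ norms with $1\le n<\infty$ are comparable. The polynomial therefore exceeds $N^\epsilon$ times any of them with a probability smaller than every power of $1/N$.

\subsection{Exact identities}

Let $\langle\cdot\rangle$ be the average over $x$ given the output $\xi$. Put
\[
m=\langle x\rangle,\qquad y=x-m,\qquad C=\langle yy^T\rangle,\qquad \CC=EC .
\]
The gradient of $\ln p(\xi|\tilde\eta)$ at $\mu$ is $m$, hence
\begin{equation}
F=E[mm^T]=I-\CC .
\end{equation}
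By Jensen's inequality, projections of $m$ and $y$ on unit vectors have uniformly gaussian tails.

The Hessian of minus the log posterior lies between $I$ and $I+J^TJ/\delta^2$. The Cram\'er--Rao inequality then gives $C\ge(I+J^TJ/\delta^2)^{-1}$. Let $\mathcal P_s$ be the Langevin semigroup of the posterior. It satisfies $|\nabla\mathcal P_sf|\le e^{-s}\mathcal P_s|\nabla f|$, and $\mathcal Tf=\int_0^\infty\nabla\mathcal P_sf\,ds$ gives the standard representation \cite{HS,BGL}
\begin{equation}
\langle f_1f_2\rangle-\langle f_1\rangle\langle f_2\rangle=\langle\mathcal Tf_1\cdot\nabla f_2\rangle,
\qquad \langle|\mathcal Tf|^n\rangle\le\langle|\nabla f|^n\rangle .
\label{HS}
\end{equation}
Taking $f_1$ linear, we obtain a matrix $\tau(x,\xi)$ such that
\begin{equation}
\langle yf\rangle=\langle\tau\nabla f\rangle,\qquad\|\tau\|\le1,\qquad\langle\tau\rangle=C .
\label{stein}
\end{equation}
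In particular each posterior satisfies the Poincar\'e inequality with constant one, and under it the projections of $y$ have uniformly gaussian tails.

Two vectors will turn out to carry the correction to independent noise:
\begin{equation}
k_1=E[(x\cdot y)\,y],\qquad k_2=E[|y|^2y].
\end{equation}
Since $k_2=2E[\tau y]$ and $k_1-k_2=E[Cm]$, both have length at most $3\sqrt N$.

Let $\varphi_a=\partial_h\ln P(\xi_a|h)$, evaluated at $h=b_a+J_a\cdot x$. It equals $E[\zeta_a|x,\xi]/\delta$, so all its moments are bounded. Define
\begin{equation}
\rho^1_a=\langle\varphi_a\rangle,\quad \rho^2_a=J_a\cdot y,\quad
\rho^3_a=\varphi_a\rho^2_a-\langle\varphi_a\rho^2_a\rangle,\quad
\rho^4_a=\rho^3_a-\rho^1_a\rho^2_a ,
\end{equation}
and let $R^n$ be the $M\times N$ matrix with rows $E[\rho^n_ax]$. Integration by parts gives $\langle x_jf\rangle=\langle\partial_jf\rangle+\sum_aJ_{aj}\langle\varphi_af\rangle$. The choice $f=1$ yields $m=\sum_a\rho^1_aJ_a$. We also take $f=y_jy$ and sum over $j$. With $\one=(1,\dots,1)^T\in\mathbb R^M$, the outcome is
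\begin{equation}
F=J^TR^1,\qquad J\CC=R^2,\qquad k_1^T=\one^TR^3,\qquad k_2^T=\one^TR^4 .
\label{exact}
\end{equation}

A superscript $a$ refers to the network without unit $a$, whose posterior is $\langle\cdot\rangle_a$. The joint law of $x$ and of the outputs of that network does not depend on $J_a$. If $f$ is a function of these variables, eq.(\ref{HS}) with $f_2$ equal to the likelihood of unit $a$ gives
\begin{equation}
\langle f\rangle-\langle f\rangle_a=\langle\varphi_a\,J_a\cdot\mathcal T^af\rangle .
\label{add}
\end{equation}
Thus all moments of $\Delta_a=m-m^a=\langle\varphi_a\tau^aJ_a\rangle$ are bounded on good networks. Next take $f=m^a\cdot x$ or $f=|y^a|^2$. Then $E(J_a\cdot\mathcal T^af)^4$ is a nonnegative polynomial in $J_a$, with mean at most $3E|\nabla f|^4/N^2\le c$. Since $\Tr C=\langle|y^a|^2\rangle-|\Delta_a|^2$, hypercontractivity yields
\begin{equation}
\|m^a\cdot\Delta_a\|_2\lesssim1,\qquad\|\Tr C-\Tr C^a\|_2\lesssim1 .
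\label{stab}
\end{equation}

\subsection{Fluctuations across trials}

The posterior mean jumps when a unit crosses threshold, so the gaussian Poincar\'e inequality does not apply to it directly. The jumps can nevertheless be controlled.

\begin{lemma}\label{quad}
On a good network, if $X,X'\in\{x,m,m^a\}$, then $\Var(X^TBX')\le c(\ln N)^2\|B\|_F^2$ for every matrix $B$.
\end{lemma}

\begin{proof}
The three vectors are conditional expectations of $x$ on nested $\sigma$-fields. If $X$ corresponds to the smaller one, then $E(X^TB(X'-X))^2\le E|B^TX|^2\le\|B\|_F^2$, because posterior covariances are at most $I$. We may thus take $X=X'$ and $B$ symmetric. The case $X=x$ is elementary, and $m^a$ is the posterior mean of another good network. It remains to treat $Q=m^TBm$.

We have $\nabla_xE[Q|x]=J^TE[Q\zeta|x]/\delta$. The Poincar\'e and Bessel inequalities give
\[
\Var Q\le(1+\|J\|^2/\delta^2)\,E\Var(Q|x).
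\]
Given $x$ the outputs are independent. As a function of $\zeta_a$, $Q$ is a continuous function plus a step of height $j_a=Q|_{\xi_a=0^+}-Q|_{\xi_a=0}$. Put $u_a=(b_a+J_a\cdot x)/\delta$ and $\lambda_a=\lambda(u_a)$. The step has variance $j_a^2\Phi(u_a)\Phi(-u_a)$. Here $\Phi(-u_a)$ is the probability of silence, and $\Phi\le c\lambda$. Subadditivity of the variance, and the Poincar\'e inequality for the continuous part, give
\begin{equation}
E\Var(Q|x)\le c\,E\Big[\sum_{a:\,\xi_a>0}(\partial Q/\partial\xi_a)^2+\sum_{a:\,\xi_a=0}\langle\lambda_a\rangle j_a^2\Big].
\label{ES}
\end{equation}
For an active unit $\partial m/\partial\xi_a=CJ_a/\delta^2$. The first sum is therefore at most $c|Bm|^2$.

For a silent unit, replacing $0$ by $0^+$ multiplies the posterior by $\lambda_a/\langle\lambda_a\rangle$. By eq.(\ref{stein}) this shifts $m$ by $\Xi_a=\langle\lambda_a'\tau J_a\rangle/(\delta\langle\lambda_a\rangle)$. Since $\lambda'^2\le c\lambda$, every unit vector $\ee$ satisfies
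\[
\sum_{a:\,\xi_a=0}\langle\lambda_a\rangle(\ee\cdot\Xi_a)^2\le c\sum_a\langle(\ee^T\tau J_a)^2\rangle\le c .
\]
Applying eq.(\ref{stein}) to the modified posterior and the reciprocal density gives also $|\Xi_a|\le|J_a|\langle t(u_a)\rangle/\delta$. As $t(u)\le1+|u|$, we have $E\max_a|\Xi_a|^2\le c(\ln N)^2$. Finally $j_a=2Bm\cdot\Xi_a+\Xi_a^TB\Xi_a$, so the second sum in eq.(\ref{ES}) is at most $c|Bm|^2+c\max_a|\Xi_a|^2\|B\|_F^2$. We conclude with $E|Bm|^2\le\|B\|_F^2$.
\end{proof}

By duality, if $W$ is a centered scalar variable and $X,X'$ are fixed linear combinations of $x,m,m^a$, then
\begin{equation}
|E[WX]|^2\le c\,EW^2,\qquad\|E[WXX'^T]\|_F^2\lesssim EW^2 .
\label{bessel}
\end{equation}
By the Poincar\'e inequality, the variance bound and eq.(\ref{bessel}) also hold under each posterior, with $X=X'=y$.

\subsection{Projections on a new row of weights}

\begin{lemma}\label{proj}
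Fix a good network, and let $z$ be an independent centered gaussian vector of covariance $I/N$. Let either $\EE=E$ and $X=q_1y+q_2m$, or $\EE=\langle\cdot\rangle$ at fixed $\xi$ and $X=q_1y$. Put $A=\tau-\EE\tau$ and $S=\EE(z\cdot X)^2$. In $L^2(z)$, uniformly in the network and in $\xi$, and up to a factor $(1+|q|)^{c_0}$ with $c_0$ constant,
\begin{align}
\big|\EE e^{\ii z\cdot X}-e^{-S/2}\big|&\lesssim N^{-3/4},\label{pa}\\
\big|\EE[e^{\ii z\cdot X}Az]-\ii e^{-S/2}\,\EE[(z\cdot X)Az]\big|&\lesssim N^{-3/4},\label{pb}\\
\big|\EE[(z\cdot X)Az]\big|&\lesssim N^{-1/2}.\label{pc}
\end{align}
\end{lemma}

\begin{proof}
We omit factors polynomial in $q$. Primes denote an independent copy under $\EE$. Let $Y=|X|^2/N$ and $\Omega=X\cdot X'/N$. Then $\Var Y\lesssim1/N$ by the previous subsection. Conditioning on $X'$ shows that every $L^n$ norm of $\Omega$ is $O(N^{-1/2})$.

The vector in eq.(\ref{pc}) is quadratic in $z$. Its mean is $\EE[AX]/N$. Its variance is at most $2\|\EE[A\otimes X]\|_F^2/N^2\le c\,\EE\|A\|_F^2/N^2$, by eq.(\ref{bessel}). Since $\|A\|\le2$, eq.(\ref{pc}) follows, and it holds in $L^4(z)$ as well.

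Expand $\psi=e^{\ii z\cdot X}=\sum_n\psi_n$ in Hermite polynomials of $z$:
\[
\psi_0=e^{-Y/2},\quad\psi_1=\ii\psi_0\,z\cdot X,\quad
\psi_2=-\tfrac12\psi_0\big((z\cdot X)^2-Y\big),\quad
E_z[\psi_n\psi_n'^*]=\psi_0\psi_0'\frac{\Omega^n}{n!}.
\]
We make two observations. First, $|\Omega|\le(Y+Y')/2$ implies
\[
\sum_{n\ge3}(n+1)\,\psi_0\psi_0'\,|\Omega|^n/n!\le|\Omega|^3,
\]
and this has mean $O(N^{-3/2})$. Second, with $\psi_\circ=e^{-\EE Y/2}$ and $n=1,2$,
\[
\EE\big|(\psi_0-\psi_\circ)(\psi_0'-\psi_\circ)\Omega^n\big|\le\Var Y\,(\EE\Omega^{2n})^{1/2}\lesssim N^{-3/2}.
\]
In $\EE\psi$ we can thus drop the terms $n\ge3$, and replace $\psi_0$ by $\psi_\circ$ in the terms $n=1,2$, at a cost $\lesssim N^{-3/4}$. Moreover $\EE\psi_0=\psi_\circ+O(\Var Y)$ and $\EE X=0$. What remains is $\psi_\circ(1-(S-\EE Y)/2)$. This differs from $e^{-S/2}$ by at most $(S-\EE Y)^2$, which is $O(1/N)$ in $L^2(z)$. This proves eq.(\ref{pa}).

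For eq.(\ref{pb}) consider the matrix $B(z)=\EE[A(\psi-\ii\psi_\circ z\cdot X)]$, with Hermite components $B_n$. We claim that
\begin{equation}
\sum_n(n+1)\,E_z\|B_n\|_F^2\lesssim N^{-1/2}.
\label{sob}
\end{equation}
Since $|\Tr A^TA'|\le4N$, the two observations account for $n\ge3$, for $n=1$, and for the replacement of $\psi_0$ by $\psi_\circ$ in $n=2$. The rest of $B_2$ contributes at most $cN^{-2}\sum_{jl}\|\EE[A_{jl}XX^T]\|_F^2\lesssim1/N$, by eq.(\ref{bessel}). For $n=0$, eq.(\ref{stein}) gives
\[
B_0=\EE[(\psi_0-\EE\psi_0)\,yy^T]-\EE[(\tau\nabla_x\psi_0)\,y^T].
\]
Here $\Var\psi_0\lesssim1/N$ and $\EE|\nabla_x\psi_0|^2\lesssim1/N$. Hence $\|B_0\|_F^2\lesssim1/N$, again by eq.(\ref{bessel}), and the claim follows.

Gaussian integration by parts gives the divergence inequality
\[
E_z\big|Bz-N^{-1}{\rm div}_zB\big|^2\le N^{-1}\sum_n(n+1)E_z\|B_n\|_F^2\lesssim N^{-3/2}.
\]
Now ${\rm div}_zB=\ii\,\EE[AX(\psi-\psi_\circ)]$, and
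\[
\big|E_z[(\psi-\psi_\circ)(\psi'-\psi_\circ)^*]\big|\le|Y-\EE Y|\,|Y'-\EE Y|+|\Omega| .
\]
Therefore $E_z|{\rm div}_zB|^2\lesssim N^{1/2}$, and $Bz$ is $\lesssim N^{-3/4}$ in $L^2(z)$. This is eq.(\ref{pb}) with $\psi_\circ$ in place of $e^{-S/2}$. The replacement costs $\lesssim1/N$, by the $L^4$ version of eq.(\ref{pc}).
\end{proof}

The terms of size $N^{-1/2}$ in eq.(\ref{pc}) cannot be neglected, since $M$ such rows can form a matrix of norm one. They will involve the linear maps
\[
T_1(B)=E[(m^TBy)\,y],\qquad T_2(B)=E[(y^TBy)\,y],
\]
for which $T_1(I)=k_1-k_2$ and $T_2(I)=k_2$. The next lemma shows that only the part common to all rows survives.

\begin{lemma}\label{common}
For $T=T_1$ or $T_2$, the matrix with rows $T^a(J_aJ_a^T)$ is $\simeq\one\,T(I)^T/N$.
\end{lemma}

\begin{proof}
We first show that $|T(I)-T^a(I)|\lesssim1$. Let $Q=m\cdot y$ or $Q=|y|^2$, respectively. Since $y^a=y+\Delta_a$,
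\[
T(I)-T^a(I)=E[(Q-Q^a)\,y^a]-E[Q\Delta_a].
\]
The difference $Q-Q^a$ is $\Delta_a\cdot y-m^a\cdot\Delta_a$ in the first case, and $-2\Delta_a\cdot y-|\Delta_a|^2$ in the second. Its $L^2$ norm is $\lesssim1$ by eq.(\ref{stab}) and $C\le I$, which bounds the first term. The second term vanishes for $T_1$. For $T_2$ we have $E[Q\Delta_a]=E[(\Tr C-\Tr C^a)\Delta_a]$, and eq.(\ref{stab}) applies again.

It remains to bound the matrix $W$ with rows $W_a=T^a(J_aJ_a^T-I/N)$. By Lemma \ref{quad}, $|T(B)|\lesssim\|B\|_F$ on any good network. The covariance of $W_a$ over $J_a$ thus has norm $\lesssim N^{-2}$, and $|W_a|\lesssim N^{-1/2}$.

Remove now a second unit $a'$. The difference of the tensors $T^a$ and $T^{aa'}$ is a sum of three averaged tensor products. In each, one factor is the centered vector $\pm(m^a-m^{aa'})$, and the other two are combinations of $x,m^a,m^{aa'}$. Eq.(\ref{bessel}), summed over the components of the centered factor, gives $\|T^a-T^{aa'}\|_F\lesssim1$. Replacing $T^a$ and $T^{a'}$ by $T^{aa'}$ therefore changes $W_a$ and $W_{a'}$ by $\lesssim1/N$.

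After this replacement, and given the other rows, the two vectors are independent and centered, with covariances of norm $\lesssim N^{-2}$. Their scalar product has second moment $\lesssim N^{-3}$. By hypercontractivity all these bounds hold simultaneously, so that $|W_a\cdot W_{a'}|\lesssim N^{-3/2}$ for all $a\ne a'$. Hence $\|W\|^4\le\sum_{a,a'}(W_a\cdot W_{a'})^2\lesssim1/N$.
\end{proof}

\subsection{The cavity equations}

Let $U$ be the matrix with rows $U_a=\CC^aJ_a$, and let $V_N=\Tr\CC/N$. The counterparts of the $\rho^n$ in the single unit model are
\begin{equation}
f^1=g_1,\qquad f^2=\ell-Vg_1,\qquad f^3=\varphi f^2-Vg_2,\qquad f^4=f^3-f^1f^2 .
\label{fs}
\end{equation}
For each of them put $L_1=\overline{f\ell}/V$ and $L_2=\overline{f(\ell^2-V)}/2V^2$. In matrix formulas, a function of $b$ stands for the diagonal matrix, or the column vector, of its values at $b_1,\dots,b_M$.

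\begin{lemma}\label{cav}
We have $\|U\|\lesssim1$. For $n=1,\dots,4$, with the coefficients of $f^n$ evaluated at $V=V_N$,
\begin{equation}
R^n\simeq L_1U+\frac1N\left(L_1'\,k_1^T+(L_2-L_1')\,k_2^T\right).
\label{cavity}
\end{equation}
\end{lemma}

\begin{proof}
Apply Lemma \ref{proj} to the network without unit $a$, with $z=J_a$. For both choices of $\EE$, add the left sides of eqs.(\ref{pa}),(\ref{pb}) and $N^{-1/4}$ times the left side of eq.(\ref{pc}). Integrate over $q$ with weight $(1+|q|)^{-c_0-3}$, take the $L^2$ norm across trials, and add $N^{-3/4}$. Call the result $\err_a$. The inequalities of Minkowski and Markov give
\begin{equation}
\textstyle\sum_a\err_a^2\lesssim N^{-1/2}.
\end{equation}
Errors $\lesssim\err_a$ in row $a$ are therefore negligible in the sense of $\simeq$.

Put $\ell=J_a\cdot y^a$, $\omega=J_a\cdot m^a$, $v=J_a^TC^aJ_a$ and $v_0=Ev$. The test functions of $(\ell,\omega)$ used below are smooth, and each derivative is bounded by a polynomial in $\ell,\omega,b_a,\xi_a$. Cutting them off smoothly at $(\ln N)^2$ costs less than any power of $1/N$. Their Fourier transforms are then $\lesssim(1+|q|)^{-c_0-3}$. By Fourier inversion, Lemma \ref{proj} applies to them with errors controlled by $\err_a$. This holds also for test functions which depend on $J_a$.

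\emph{Step 1: posterior averages.} Let $\psi$ be one of $\varphi_a$, $\ell$, $\varphi_a\ell$. Let $\psi_G$ be the value that $\langle\psi\rangle$ would have if $\ell$ were gaussian of variance $v$ under $\langle\cdot\rangle_a$. The three values are $g_1$, $vg_1$ and $v(g_2+g_1^2)$, with $v$ in place of $V$. By Bayes' rule,
\[
E|\langle\psi\rangle-\psi_G|=E\int d\xi_a\,\big|\langle(\psi-\psi_G)\,P(\xi_a|b_a+\omega+\ell)\rangle_a\big| .
\]
The function of $\ell$ on the right has zero gaussian mean. The region where $\xi_a$ or $|\omega|$ exceeds $(\ln N)^2$ is negligible. Eq.(\ref{pa}) thus shows that the expression is $\lesssim\err_a$.

Let $f$ be given by eq.(\ref{fs}) with $v$ in place of $V$. All factors in $\rho_a$ and $f$ have moments $\lesssim1$, and so does $\ee\cdot y^a$ for unit $\ee$. Truncating them at $N^\epsilon$ gives $|E[(\rho_a-f)y^a]|\lesssim\err_a$. Moreover $\rho_a$ has zero mean given the other outputs, so $E[\rho_ax]=E[\rho_ay^a]$. Define
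\[
\Theta(\ell,\omega,v)=\partial_\ell\int d\xi\,f\,P(\xi|b_a+\omega+\ell).
\]
By eq.(\ref{stein}), and up to an error $\lesssim\err_a$,
\begin{equation}
E[\rho_ax]=E[\Theta\,\tau^aJ_a]=E[\Theta]\,U_a+E[\Theta\,AJ_a],\qquad A=\tau^a-\CC^a .
\label{split}
\end{equation}

\emph{Step 2: replacing $v$ by $v_0$.} Let $\tilde C=C^a-\CC^a$, and let $\tilde C'$ be its value on an independent trial. Lemma \ref{quad} gives $E(\Tr B\tilde C)^2\lesssim\|B\|_F^2$. We also have $E_z(z^TBz)^2\le((\Tr B)^2+2\|B\|_F^2)/N^2$. With hypercontractivity these imply
\[
\|v-v_0\|_2\lesssim N^{-1/2},\qquad\|J_a^T\tilde C\tilde C'J_a\|_2\lesssim N^{-1/2}.
\]
Write $\Theta(\ell,\omega,v)-\Theta(\ell,\omega,v_0)=(v-v_0)\Theta_1$ and $A=(\tau^a-C^a)+\tilde C$. By the posterior version of eqs.(\ref{pb}),(\ref{pc}), the vector $\langle\Theta_1(\tau^a-C^a)J_a\rangle_a$ has $L^2$ norm $\lesssim N^{1/4}\err_a$. After multiplication by $v-v_0$ its average is $\lesssim\err_a$. For the other part, we write the squared length as an average over two trials:
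\[
\big|E[(v-v_0)\Theta_1\tilde CJ_a]\big|^2\le\|(v-v_0)\Theta_1\|_2^2\;\|J_a^T\tilde C\tilde C'J_a\|_2\lesssim N^{-3/2}.
\]
We may thus set $v=v_0$ in the last term of eq.(\ref{split}). In $E[\Theta]$ the same replacement costs $\lesssim N^{-1/2}$.

\emph{Step 3: the average across trials.} Let $\mathcal N$ be the average over independent centered gaussians $\ell,\omega$ of variances $v_0$ and $|J_a|^2-v_0$. Up to errors $\lesssim\err_a$, the trial version of eqs.(\ref{pa}),(\ref{pb}) gives
\[
E[\Theta]=\mathcal N[\Theta],\qquad
E[\Theta AJ_a]=\mathcal N[\partial_\omega\Theta]\,E[\omega AJ_a]+\mathcal N[\partial_\ell\Theta]\,E[\ell AJ_a].
\]
By eq.(\ref{stein}), $E[\omega AJ_a]=T_1^a(J_aJ_a^T)$ and $E[\ell AJ_a]=\frac12T_2^a(J_aJ_a^T)$.

Concentration of quadratic forms in $J_a$, together with eq.(\ref{stab}), shows that $v_0-V_N$ and $|J_a|^2-1$ have size $\lesssim N^{-1/2}$. To this accuracy $\mathcal N[\Theta]=L_1$, $\mathcal N[\partial_\omega\Theta]=L_1'$ and $\mathcal N[\partial_\ell\Theta]=2L_2$.

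Lemma \ref{common} now gives eq.(\ref{cavity}), except that the diagonal matrix multiplying $U$ contains an error $\lesssim N^{-1/4}$. For $n=2$ the left side is $J\CC$, and $L_1=1-V\alpha$ is bounded below. Hence $\|U\|\lesssim1$, and that error can be dropped.
\end{proof}

We now compute the coefficients. In the single unit model, given $\xi$ and $\omega$, the first four cumulants of $\ell$ are $Vg_1$, $V+V^2g_2$, $V^3g_3$, $V^4g_4$. The mean of $\varphi$ is $g_1$. By integration by parts, its joint cumulant with $n\ge1$ copies of $\ell$ is $V^ng_{n+1}$. It follows that
\[
\begin{array}{lll}
f^1: & L_1=\alpha, & L_2=\frac12\,\overline{g_1g_2+g_1^3};\\[2pt]
f^1f^2:\quad & L_1=V\,\overline{g_1g_2},\quad & L_2=\alpha+V\,\overline{g_1^2g_2}+\frac V2\,\overline{g_1g_3};\\[2pt]
f^4: & L_1=V\gamma, & L_2=-\alpha+V\chi+V\,\overline{g_1g_3}+\frac V2\,\nu .
\end{array}
\]
A function $f$ of $\xi$ and $b+\omega$ obeys $\partial_b\overline f=\overline{\partial_bf+g_1f}$. In particular
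\[
\alpha'=-\gamma-\overline{g_1g_2}=\overline{2g_1g_2+g_1^3},\qquad
\gamma'=\nu+\overline{g_1g_3},\qquad
\partial_b\overline{g_1g_2}=\chi+\overline{g_1g_3+g_1^2g_2}.
\]
The coefficients in eq.(\ref{cavity}) are therefore
\begin{equation}
\begin{array}{c|ccc}
 & L_1 & L_1' & L_2-L_1'\\ \hline
R^1 & \alpha & \alpha' & \gamma/2\\
R^2 & \;1-V\alpha\; & -V\alpha' & -V\gamma/2\\
R^3 & -V\alpha' & \;-V\alpha''\; & -V\gamma'/2\\
R^4 & V\gamma & V\gamma' & \;V\chi-\alpha-V\nu/2
\end{array}
\label{table}
\end{equation}

\section{Solution of the cavity equations}

\subsection{Reduction to a $2\times2$ system}

Write $[f]=N^{-1}\sum_af(b_a)$. Since $J_a\cdot U_a=v_0$, the trace of the first of eqs.(\ref{exact}) gives $|1-V_N-V_N[\alpha]|\lesssim N^{-1/4}$.

The heat equation for $Z$ implies $(\partial_V-\frac12\partial_b^2)(Zg_1^2)=-Zg_2^2$, whence $\partial_V\alpha=-\chi$. As $V\chi\le\alpha$, the function $V+V[\alpha]$ has derivative at least one. The equation
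\begin{equation}
1/V=1+[\alpha]
\label{V}
\end{equation}
thus has a unique solution in $(0,1)$, and $|V_N-V|\lesssim N^{-1/4}$. From now on $V$ is this solution, and we may use it in eq.(\ref{table}). It plays the role of $z_0^A-z_1^A$ in the saddle point equations of \cite{DT2}.

Let $k$ be the $2\times N$ matrix with rows $k_1,k_2$, and let $d$ be the $M\times2$ matrix with columns $\alpha'$ and $\gamma/2$. Define
\begin{equation}
D=\frac{\alpha}{1-V\alpha},\qquad\tilde d=(1-V\alpha)^{-1}d,\qquad G=H+\frac VN\,d^T\tilde d,
\label{defs}
\end{equation}
\begin{equation}
H=\begin{pmatrix}\dfrac1V+[\alpha''] & \dfrac{[\gamma']}2\\[8pt]
\dfrac{[\gamma']}2 & \quad-\dfrac1{2V^2}+\dfrac{[\chi]}2-\dfrac{[\nu]}4\end{pmatrix}.
\label{H}
\end{equation}
The second row of eq.(\ref{table}) gives $U\simeq(1-V\alpha)^{-1}J\CC+V\tilde dk/N$. The first row then gives
\begin{equation}
I-\CC=J^TR^1\simeq J^T\big(DJ\CC+\tilde d\,k/N\big).
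\label{first}
\end{equation}
Insert the last two rows in eq.(\ref{exact}), divide by $V$ and by $-2V$ respectively, and use eq.(\ref{V}). The result is $\|Hk+d^TU\|\lesssim N^{1/4}$. Eliminating $U$,
\begin{equation}
\big\|Gk+\tilde d^{\,T}J\CC\big\|\lesssim N^{1/4}.
\label{second}
\end{equation}
The system is closed provided that $G$ can be inverted.

\subsection{Sign of the correction}

We begin with the homogeneous case, where $b=\xi^0$ and $[f]=rf(\xi^0)$.

\begin{lemma}\label{sign}
In the homogeneous case $H_{11}>r\alpha'^2/\alpha$, and the quadratic form $H$ is negative on the nonzero vectors orthogonal to $(\alpha',\gamma/2)$.
\end{lemma}

\begin{proof}
By eq.(\ref{V}), $1/V=r\alpha/(1-V)$. Therefore
\[
H_{11}-r\alpha'^2/\alpha=r\alpha\left((1-V)^{-1}+(\ln\alpha)''\right).
\]
Now $\alpha$ is the convolution of a positive function with a gaussian of variance $1-V$. The bracket is thus $(1-V)^{-2}$ times the variance of $\omega$ under a reweighted density, and it is positive.

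For the second assertion we need the inequality
\begin{equation}
\lambda''\le2t\kappa(1-\kappa).
\label{mills}
\end{equation}
With $\psi=1/\kappa-1/t^2$ one has $\lambda''=t\kappa(1-\kappa)\psi$, so we must show that $\psi\le2$. Wherever $\psi>2$ we have $1/\kappa-1\ge1/t^2$. Using also $\kappa<t^2$,
\[
\psi'=(1/\kappa-1)\,t\psi-2\kappa/t^3\ge(\psi-2)/t .
\]
Since $t$ decreases, $\psi$ would grow at least exponentially from such a point on. This contradicts $\psi\le1/\kappa\sim u^2$, and proves eq.(\ref{mills}).

Let $\theta=-\gamma/\alpha'\in(0,1)$ and $\varepsilon=1-\theta$. The vector to be tested is $\ee=(\theta/2,1)^T$. Eqs.(\ref{V}) and (\ref{scalars}) give
\[
1/V^2-r\chi\ge1/V+r(\alpha/p-\chi)=1/V+rp^{-2}\,\overline{\phi t\kappa},
\]
so that
\begin{equation}
4\,\ee^TH\ee\le\frac{\theta^2-2}V+r\left(\theta^2\alpha''+2\theta\gamma'-\nu-2p^{-2}\,\overline{\phi t\kappa}\right).
\label{form}
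\end{equation}
It suffices to show that the last bracket is negative. With $\Upsilon=t^3-3t\kappa$, eq.(\ref{scalars}) and its derivatives read
\[
p^2\alpha''=\overline{\phi\,(\Upsilon-u\kappa-\lambda'')},\qquad
p^2\gamma'=-\overline{\phi\,\Upsilon},\qquad
p^2\nu=-\overline{\phi\,(\Upsilon+\lambda'')} .
\]
Let $\mathsf Mf=\overline{\phi f}/\overline\phi$. Under $\mathsf M$ the variable $u$ is gaussian with variance less than one, and $\varepsilon=\mathsf M\kappa/\mathsf Mt^2$. We must prove that
\[
\Psi:=\mathsf M\left[-\theta^2u\kappa+(1-\theta^2)\lambda''+\varepsilon^2(t^3-3t\kappa)\right]<2\,\mathsf M[t\kappa].
\]

Since $t$ and $\kappa$ both decrease, $\mathsf M[t\kappa]\ge\mathsf Mt\;\mathsf M\kappa=\varepsilon\,\mathsf Mt\;\mathsf Mt^2$. Positive numbers satisfy $(t_1-t_2)(t_1^2-t_2^2)\le(t_1^{3/2}-t_2^{3/2})^2$. With the Poincar\'e inequality this gives
\[
\mathsf Mt^3-\mathsf Mt\;\mathsf Mt^2\le\Var_{\mathsf M}(t^{3/2})\le\tfrac94\,\mathsf M[t\kappa^2].
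\]
Using these two bounds, $-u\le t$ and eq.(\ref{mills}), we get
\[
\Psi\le(2-\theta^2+\varepsilon-3\varepsilon^2)\,\mathsf M[t\kappa]+\left(\tfrac94\varepsilon^2-2(1-\theta^2)\right)\mathsf M[t\kappa^2].
\]
As $1-\theta^2\ge\varepsilon^2$ and $\kappa<1$, the last term is at most $\frac14\varepsilon^2\,\mathsf M[t\kappa]$. Hence
\[
\Psi\le\left(2-\left(1-3\varepsilon+\tfrac{15}4\varepsilon^2\right)\right)\mathsf M[t\kappa].
\]
The inner quadratic has negative discriminant, so it is positive.
\end{proof}

\begin{lemma}\label{inv}
For every $\Lambda\ge0$, $G$ converges in probability to a matrix $G_\Lambda$ with $\det G_\Lambda<0$.
\end{lemma}

\begin{proof}
The $b_a$ are independent gaussians, with variance tending to $\Lambda$. The law of large numbers, uniform in $V\in[0,1]$, gives the convergence of $V$ and $G$ to limits which are continuous in $\Lambda$. For $\Lambda=0$, Lemma \ref{sign} shows that the form $G_0$ is positive on $(1,0)$ and negative on $(\theta/2,1)$. Thus $\det G_0<0$.

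Let $\Lambda>0$. Up to a common factor, $\alpha'$ and $-\gamma$ are gaussian smoothings of $\phi t^2$ and $\phi(t^2-\kappa)$. These two functions are not proportional, and gaussian smoothing is injective. So $\alpha'$ and $\gamma$ are linearly independent functions of $b$, and $\tilde d^{\,T}\tilde d/N$ has a positive definite limit.

The matrix $\tilde d$ depends on $J$ only through $J\mu$, which is independent of the restriction of $J$ to $\mu^\perp$. It follows that, with probability tending to one,
\begin{equation}
|J^T\tilde d\,\ee|\ge c\sqrt N\quad\text{for all unit }\ee\in\mathbb R^2,
\label{rank2}
\end{equation}
with $c>0$. If $G_\Lambda\ee=0$, eq.(\ref{second}) and $\|k\|=O(\sqrt N)$ would give $|\CC J^T\tilde d\,\ee|=o(\sqrt N)$. This contradicts eq.(\ref{rank2}), since $\CC$ is bounded below. The determinant therefore never vanishes, and by continuity it remains negative.
\end{proof}

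\subsection{The Fisher matrix}

We can now eliminate $k$ and state the final results.

\begin{theorem}\label{th1}
Let $\xi^0\in\mathbb R$, $\delta>0$, $r>0$, and let $\mu$ be nonrandom with $|\mu|^2/N\to\Lambda<\infty$. With the definitions (\ref{scalars}) and (\ref{V})--(\ref{H}), put
\[
\Gamma=D-\frac1N\,\tilde d\,G^{-1}\tilde d^{\,T}.
\]
For every $\epsilon>0$, with probability tending to one over the weights,
\begin{equation}
\left\|F-I+(I+J^T\Gamma J)^{-1}\right\|\le N^{-1/4+\epsilon}.
\label{main}
\end{equation}
Let $F_0=I-(I+J^TDJ)^{-1}$, the Fisher matrix of the linear network with independent output noises of variances $1/D(b_a)$. If $\Lambda>0$, then $F-F_0$ has one positive and one negative eigenvalue bounded away from zero, and all the others have modulus at most $N^{-1/4+\epsilon}$.
\end{theorem}

\begin{proof}
Eqs.(\ref{first}),(\ref{second}) and Lemma \ref{inv} give $(I+J^T\Gamma J)\,\CC\simeq I$. Since $\CC$ and its inverse are bounded, eq.(\ref{main}) follows.

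Let $\Lambda>0$. By eq.(\ref{rank2}) and $\det G_\Lambda<0$, the matrix $J^T(\Gamma-D)J$ has rank two, with eigenvalues of opposite signs bounded away from zero. The matrices $I+J^T\Gamma J$ and $I+J^TDJ$ are positive, bounded, and have bounded inverses. Diagonalizing them simultaneously by a congruence shows that the difference of their inverses has the same property.
\end{proof}

\begin{theorem}\label{th2}
Let $\mu=0$. Evaluate eq.(\ref{scalars}) at $b=\xi^0$, with $1/V=1+r\alpha$, and take $[f]=rf$ in eq.(\ref{H}). Put $d_0=(\alpha',\gamma/2)^T$ and
\begin{equation}
w=\frac1\alpha-V,\qquad
\beta=\frac1{\alpha^2}\;d_0^T\Big(H-\frac r\alpha\,d_0d_0^T\Big)^{-1}d_0 .
\label{wbeta}
\end{equation}
Then $w>\delta^2$ and $\beta>0$ for all $\xi^0\in\mathbb R$, $\delta>0$ and $r>0$. For every $\epsilon>0$, with probability tending to one,
\begin{equation}
\Big\|F-J^T\Big(JJ^T+wI+\frac\beta N\,\one\one^T\Big)^{-1}J\Big\|\le N^{-1/4+\epsilon}.
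\label{main2}
\end{equation}
The subtracted matrix is the Fisher matrix of the linear network (\ref{linear}). In contrast, $\inf_{w'>0}\|F-J^T(JJ^T+w'I)^{-1}J\|$ stays bounded away from zero.
\end{theorem}

\begin{proof}
The inequality $w>\delta^2$ is equivalent to $\alpha<1/p$. Let $H_0=H-rd_0d_0^T/\alpha$ and $d_\perp=(-\gamma/2,\alpha')^T$. By Lemma \ref{sign}, $(H_0)_{11}>0$ and $d_\perp^TH_0d_\perp<0$. Hence $\det H_0<0$, and
\[
\alpha^2\beta=d_\perp^TH_0d_\perp/\det H_0>0 .
\]
Up to the difference $O(1/N)$ between $M/N$ and $r$, we have $D=1/w$ and $G=H_0+rd_0d_0^T/(w\alpha^2)$. The formula for the inverse of a rank one perturbation gives
\[
\Gamma=\frac1w\Big(I-\frac{\beta}{w+r\beta}\,\frac{\one\one^T}N\Big)=\Big(wI+\frac\beta N\,\one\one^T\Big)^{-1}.
\]
Eq.(\ref{main2}) now follows from eq.(\ref{main}).

For the last assertion, comparison of normalized traces shows that the distance can be small only if $w'$ is close to $w$. At $w'=w$, however, the matrices $J^T\Gamma J$ and $J^TJ/w$ differ by a rank one term, whose norm tends to $r\beta/(w^2+wr\beta)>0$.
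\end{proof}

As $r\to0$ one has $V\to1$ and $H_0\to{\rm diag}(1,-\frac12)$, so that
\[
\beta\to\frac{\alpha'^2-\gamma^2/2}{\alpha^2}.
\]
The two terms have opposite signs, which is why the positivity of $\beta$ needs an argument specific to the transfer function. For the values $\xi^0=-0.4$ and $\delta=1$ used in \cite{DT2}, this limit gives $w\approx1.71$ and $\beta\approx0.08$.

\section{Results for particular codes}

We first relate $F$ to the mutual information. Let $\tilde\eta(\vartheta,s)=\mu+n(\vartheta,s)$, with $|n|\le\varepsilon\le1$. The distribution of the stimuli is arbitrary, and the modulation $n$ may depend on $J$ in any way. If $\Sigma$ is the covariance of $n$ across stimuli, then
\begin{equation}
I(\{\xi_a\},\vartheta\otimes s)=\frac{\Tr(F\Sigma)}{2\ln2}+O(\varepsilon^3),
\label{MI}
\end{equation}
with an absolute constant in the remainder.

This is the usual weak signal expansion, and we only need to check that it is uniform. The likelihood ratio with respect to $\mu$ is $\mathcal L=\langle e^{n\cdot x-|n|^2/2}\rangle$. By Jensen's inequality, $\|\mathcal L-1-n\cdot m\|_4\le c\varepsilon^2$ and $\|n\cdot m\|_4\le c\varepsilon$. Moreover
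\[
\left|\mathcal L\ln\mathcal L-(\mathcal L-1)-\tfrac12(\mathcal L-1)^2\right|\le c|\mathcal L-1|^3 .
\]
Applying this to $\mathcal L$ and to its average across stimuli, and subtracting, gives eq.(\ref{MI}).

The input information obeys the same formula, with the identity in place of $F$. To leading order, the transmitted fraction is thus $f=\Tr(F\Sigma)/\Tr\Sigma$. Theorems \ref{th1} and \ref{th2} determine it within $N^{-1/4+\epsilon}$, \emph{simultaneously for all codes}. We give three consequences at $\mu=0$. All limits are in probability.

\emph{Codes independent of the weights.} The law of $F$ is rotation invariant, so $f-\Tr F/N\to0$ and $f\to1-V$. The limit is the same for continuous, discrete and mixed stimuli, in agreement with \cite{DT2}. It involves only the trace of $F$, and does not contain $\beta$.

\emph{Best and worst codes.} The extreme values of $f$ are the extreme eigenvalues of $F$. The matrix $wJ^T\Gamma J$ lies between $J^T(I-\one\one^T/M)J$ and $J^TJ$, which are Wishart matrices with $M-1$ and $M$ degrees of freedom. For both, the largest eigenvalue tends to $(\sqrt r+1)^2$ and the smallest to $([\sqrt r-1]^+)^2$ \cite{BS}. Therefore
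\begin{equation}
f_{\max}\to\frac{(\sqrt r+1)^2}{w+(\sqrt r+1)^2},\qquad
f_{\min}\to\frac{([\sqrt r-1]^+)^2}{w+([\sqrt r-1]^+)^2}.
\end{equation}
For small $r$ an unadapted code transmits a fraction close to $r\alpha$, while the best code transmits a fraction close to $\alpha$.

\emph{Balanced and uniform modulations.} Let $r<1$, and fix a nonrandom unit vector $\ee\in\mathbb R^M$. The input direction $n=J^T(JJ^T)^{-1}\ee$ has bounded length, and it shifts the output currents by exactly $\ee$. The trace of eq.(\ref{main2}), with $1-V=r(1-w\alpha)$, gives $M^{-1}\Tr(JJ^T+w)^{-1}\to\alpha$. By rotation invariance, the elements of this resolvent between fixed unit vectors approach those of $\alpha I$. Inverting the rank one perturbation in eq.(\ref{main2}), we find
\begin{equation}
n^TFn=\alpha-\frac{r\beta\alpha^2}{1+r\beta\alpha}\,\frac{(\ee\cdot\one)^2}M+o(1).
\end{equation}
A stimulus which excites half of the output units and inhibits the other half has Fisher information $\alpha$. One which excites them all by the same amounts has only $\alpha/(1+r\beta\alpha)$. In a linear layer with the same weights and uniform private noise, the two values would coincide in the limit.

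\section{Discussion}

We have asked whether an output threshold acts as a renormalization of the noise for every code. At the level of the Fisher matrix it does, up to one collective mode at zero mean input, and up to two when $\Lambda>0$. The modes arise from the term in eq.(\ref{pc}). For each unit this term is of order $N^{-1/2}$, but its average over the weights of the unit lies along the same two vectors $k_1,k_2$ for all units, and the contributions add coherently.

Earlier replica studies of threshold-linear layers evaluated the information between input and output \cite{Tre,ST}, or between stimulus and output \cite{DT2}, averaged across the weights. In statistical terms $\CC$ is the error covariance of the Bayes estimator in a generalized linear model. Barbier \emph{et al.} \cite{Bar} proved the replica formulas for such models with independent weights, which give the limit of $\Tr\CC/N$. The limiting form of eq.(\ref{V}), and the value $1-V$ for unadapted codes, are thus not new. More recently, S\'aenz and Sur \cite{SS} characterized finite sets of posterior coordinates by a leave-one-out method. Neither traces nor fixed coordinates determine the directions which depend on the weights, and neither detects a correction of finite rank in such directions. The reduction of deep networks to linear models in \cite{Cam} concerns a different quantity, the information about unknown weights. To our knowledge the operator norm formula, the common noise and its sign have not been obtained before.

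A second line of work studies how the orientation of signal and noise affects propagation. Zylberberg \emph{et al.} \cite{Zyl} express the \emph{linear} Fisher information of a nonlinear layer through effective weights and an effective noise covariance. That quantity depends only on the first two moments of the output, and is a lower bound on the full Fisher information computed here. At the level of second moments, a term proportional to $\one\one^T/N$ is familiar from El Karoui's analysis of kernel matrices \cite{EK}. Theorem \ref{th2} shows that for threshold-linear units such a term survives even optimal nonlinear decoding, and gives its size.

The closest result of the same mathematical form is that of Brennecke \emph{et al.} \cite{BSXY}. They prove that the correlation matrix of the Sherrington--Kirkpatrick model, at high temperature and zero field, approaches a resolvent in operator norm. No finite rank correction appears there. Among our tools, Lemma \ref{proj} is a matrix-weighted refinement of the gaussian approximation for random projections \cite{DF}. The idea that variance bounds on quadratic forms improve that approximation is found in \cite{BCG}.

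Our analysis has several limits. The direction of the signal may depend on the weights, but the operating point may not. We have assumed full connectivity, input units without a threshold and $\delta>0$, and we do not claim that the exponent $1/4$ is optimal. Finally, equal Fisher matrices do not imply equal information at finite signal amplitude. It remains to be seen for which adapted codes the linear network (\ref{linear}) also reproduces the approach to saturation.

\begin{thebibliography}{99}
\bibitem{DT1} V. Del Prete and A. Treves, \emph{A theoretical model of neuronal population coding of stimuli with both continuous and discrete dimensions}, arXiv:cond-mat/0103286.
\bibitem{DT2} V. Del Prete and A. Treves, \emph{Replica symmetric evaluation of the information transfer in a two-layer network in presence of continuous+discrete stimuli}, arXiv:cond-mat/0107587.
\bibitem{MPV} M. M\'ezard, G. Parisi and M. A. Virasoro, \emph{Spin Glass Theory and Beyond} (World Scientific, 1987).
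\bibitem{Tal} M. Talagrand, \emph{Mean Field Models for Spin Glasses}, Vol. I (Springer, 2011).
\bibitem{Samp} M. R. Sampford, Ann. Math. Statist. {\bf 24}, 130 (1953).
\bibitem{Jan} S. Janson, \emph{Gaussian Hilbert Spaces} (Cambridge University Press, 1997).
\bibitem{HS} B. Helffer and J. Sj\"ostrand, J. Stat. Phys. {\bf 74}, 349 (1994).
\bibitem{BGL} D. Bakry, I. Gentil and M. Ledoux, \emph{Analysis and Geometry of Markov Diffusion Operators} (Springer, 2014).
\bibitem{BS} Z. Bai and J. W. Silverstein, \emph{Spectral Analysis of Large Dimensional Random Matrices} (Springer, 2010).
\bibitem{Tre} A. Treves, J. Comput. Neurosci. {\bf 2}, 259 (1995).
\bibitem{ST} S. Schultz and A. Treves, \emph{Stability of the replica symmetric solution for the information conveyed by a neural network}, arXiv:cond-mat/9709219.
\bibitem{Bar} J. Barbier, F. Krzakala, N. Macris, L. Miolane and L. Zdeborov\'a, \emph{Optimal errors and phase transitions in high-dimensional generalized linear models}, arXiv:1708.03395.
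\bibitem{SS} M. S\'aenz and P. Sur, \emph{Characterizing finite-dimensional posterior marginals in high-dimensional GLMs via leave-one-out}, arXiv:2601.00091.
\bibitem{Cam} F. Camilli, D. Tieplova, E. Bergamin and J. Barbier, \emph{Information-theoretic reduction of deep neural networks to linear models in the overparametrized proportional regime}, arXiv:2505.03577.
\bibitem{Zyl} J. Zylberberg, A. Pouget, P. E. Latham and E. Shea-Brown, \emph{Robust information propagation through noisy neural circuits}, arXiv:1608.05706.
\bibitem{EK} N. El Karoui, Ann. Statist. {\bf 38}, 1 (2010).
\bibitem{BSXY} C. Brennecke, A. Schertzer, C. Xu and H.-T. Yau, \emph{The two point function of the SK model without external field at high temperature}, arXiv:2212.14476.
\bibitem{DF} P. Diaconis and D. Freedman, Ann. Statist. {\bf 12}, 793 (1984).
\bibitem{BCG} S. G. Bobkov, G. P. Chistyakov and F. G\"otze, Ann. Probab. {\bf 48}, 1202 (2020).
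\end{thebibliography}

\end{document}
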